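\documentclass[a4paper,12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{Th}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Cor}{Corollary}
\newcommand{\Mb}{\mathbf}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}

\title{A short proof of the validity of infinitesimal perturbation analysis for the Smith random field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Koch and Robert gave a moment condition under which an expected performance based on the Smith max-stable field can be differentiated, with respect to the covariance matrix, under the expectation sign. We give a short proof of their theorem under the same assumptions. The logarithmic contribution of each storm is, up to a common term, an affine and decreasing function of the inverse covariance matrix. A comparison with three isotropic fields then shows that only finitely many storms matter near a given matrix, and bounds their squared distances to a site by a multiple of the difference of two Gumbel variables. The theorem follows from the mean value theorem, H\"older's inequality and dominated convergence.
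\end{abstract}

\section{Introduction}

A risk measure computed from a fitted model inherits the error in the model's parameters, and its derivative with respect to those parameters quantifies the effect. For max-stable random fields, the standard models for spatial maxima, such derivatives seldom have a closed form. Infinitesimal perturbation analysis (IPA) estimates them by differentiating simulated values and averaging. The estimator is unbiased when derivative and expectation commute. The usual way to check this is to establish pathwise differentiability and find an integrable Lipschitz constant \citep[Chapter VII, Proposition 2.3]{AG}.

\citet{KR} carried out this programme for the field of \citet{Smith}, which is a maximum over infinitely many Gaussian-shaped storms. Their main result, Theorem~2, validates IPA under a condition involving no derivative with respect to the covariance matrix.\footnote{All numbering and comments refer to the arXiv version of \citet{KR} dated November 3, 2020.} Their proof, the only one we know of, has three preparatory parts. The set of sites at which two storms tie is shown to be negligible (their Proposition~4). The storms are split into three classes, and a perturbation estimate shows that the maximizing storm is locally constant in the parameter (their Theorem~3). Finally, moments of the distance to that storm are bounded, uniformly in the parameter, by computing Poisson void probabilities and integrating tail estimates (their Theorem~4).

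Our contribution is to replace these three parts by one comparison, Proposition~\ref{Prop_Finite}, whose proof consists of two displayed inequalities. The only information it needs about the field is the law of the storm values at one site for one fixed matrix. No result of \citet{KR} is used.

The theorem, the formula for the pathwise derivative and the concluding use of H\"older's inequality are due to \citet{KR}. Discarding storms whose upper bound falls below a known value is the principle of the simulation method of \citet{Schlather}. For a fixed parameter, \citet{DE} proved that the maximizing storm at a site is unique and that finitely many storms contribute on a compact set of sites. Our distance bound is an instance of the classical estimate of the slopes of a convex function by its values on a larger set \citep[Section 10]{Rock}.

Section~\ref{Sec_Est} states the comparison and the theorem, Section~\ref{Sec_Risk} checks the assumptions for a class of risk measures, and Section~\ref{Sec_Disc} concludes. The proofs are in Appendix~\ref{App_Proofs}. Appendix~\ref{App_LRM}, which is independent of the rest, explains why we do not reprove the separate theorem of \citet{KR} on the likelihood ratio method. We write $'$ for transposition, $I$ for the identity matrix, $\|\cdot\|$ for the Euclidean and operator norms, and $\partial_j$ for the $j$-th partial derivative. For symmetric matrices, $A\prec A_1$ means that $A_1-A$ is positive definite. The derivative at $\Sigma_0$ of a real function $f$ of a symmetric matrix is the symmetric matrix $D$ such that $f(\Sigma_0+\Delta)=f(\Sigma_0)+\tr(D\Delta)+o(\|\Delta\|)$ for symmetric $\Delta$. ``Almost surely'' is abbreviated to a.s.

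\section{Stochastic derivative estimation}\label{Sec_Est}

\subsection{The Smith random field}

Let $(U_i,\Mb{C}_i)_{i\ge1}$, the storms, form a Poisson process on $(0,\infty)\times\R^d$ with intensity $u^{-2}\mathrm{d}u\times\mathrm{d}\Mb{c}$. Let $\varphi_d(\cdot\,;\Sigma)$ be the centred Gaussian density on $\R^d$ with positive definite covariance matrix $\Sigma$. The Smith field is
\[
Y_\Sigma(\Mb{x})=\sup_{i\ge1}U_i\,\varphi_d(\Mb{x}-\Mb{C}_i;\Sigma),\qquad \Mb{x}\in\R^d,
\]
with the same storms for every $\Sigma$.

Fix a site $\Mb{x}$ and put $\Mb{r}_i=\Mb{x}-\Mb{C}_i$. For a positive definite matrix $A$, which plays the role of $\Sigma^{-1}$, let
\[
\ell_i(A)=\log U_i-\tfrac12\,\Mb{r}_i'A\,\Mb{r}_i,\qquad G(A)=\sup_{i\ge1}\ell_i(A),\qquad \nu(A)=\tfrac12\log\det(A/2\pi),
\]
so that
\begin{equation}\label{Eq_Log}
\log Y_{A^{-1}}(\Mb{x})=G(A)+\nu(A).
\end{equation}
Each $\ell_i$ is affine, and decreasing for the order $\prec$.

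We recall a standard fact. For fixed $A$ and $y>0$,
\[
\int_{\R^d}\int_0^\infty \Mb{1}\{u\,\varphi_d(\Mb{x}-\Mb{c};A^{-1})>y\}\,u^{-2}\,\mathrm{d}u\,\mathrm{d}\Mb{c}=\frac1y .
\]
The image of a Poisson process under a measurable map is a Poisson process with the image intensity, provided the latter has no atoms \citep[Section 2.3]{Kingman}. Hence the values $e^{\ell_i(A)+\nu(A)}$ form a Poisson process on $(0,\infty)$ with intensity $y^{-2}\mathrm{d}y$. This gives:

\begin{itemize}
\item[(P)] For each fixed $A$, a.s.\ the $\ell_i(A)$ are distinct and only finitely many exceed any real level, so $G(A)$ is attained at a unique index. Moreover $\mathbb{P}(Y_{A^{-1}}(\Mb{x})\le y)=e^{-1/y}$, so $G(A)$ is a shifted Gumbel variable and has finite moments of all orders.
\end{itemize}

The next result passes from fixed matrices to a whole open set of them.

\begin{Prop}\label{Prop_Finite}
Let $0<2a<b$, and define
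\[
\mathcal{A}=\{A:2aI\prec A\prec bI\},\qquad L=\frac{G(aI)-G(bI)}{a}.
\]
Then $L$ has finite moments of all orders, and a.s.\ there is a finite set $J$ of indices such that
\[
G(A)=\max_{i\in J}\ell_i(A)\quad\text{for all }A\in\mathcal{A},\qquad\text{and}\qquad \tfrac12\|\Mb{r}_i\|^2\le L\quad\text{for all }i\in J.
\]
\end{Prop}

\subsection{Infinitesimal perturbation analysis}

Given sites $\Mb{x}_1,\dots,\Mb{x}_M\in\R^d$, let $\Mb{Y}_\Sigma=(Y_\Sigma(\Mb{x}_1),\dots,Y_\Sigma(\Mb{x}_M))'$. The expected performance associated with $H:(0,\infty)^M\to\R$ is $R(\Sigma)=\E[H(\Mb{Y}_\Sigma)]$. We fix a positive definite matrix $\Sigma_0$ at which it is defined, that is, $\E|H(\Mb{Y}_{\Sigma_0})|<\infty$.

\begin{Th}[\citealp{KR}, Theorem 2]\label{Th_Main}
Let $H$ be differentiable. Suppose that, for some $p>1$ and some non-random neighbourhood $\mathcal{V}$ of $\Sigma_0$,
\begin{equation}\label{Eq_Cond}
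K_j=\sup_{\Sigma\in\mathcal{V}}\big|Y_\Sigma(\Mb{x}_j)\,\partial_jH(\Mb{Y}_\Sigma)\big|\quad\text{satisfies}\quad \E[K_j^p]<\infty,\qquad j=1,\dots,M.
\end{equation}
Then $\Sigma\mapsto H(\Mb{Y}_\Sigma)$ is a.s.\ differentiable at $\Sigma_0$, with an integrable derivative. The function $R$ is finite near $\Sigma_0$ and differentiable at $\Sigma_0$, and
\begin{equation}\label{Eq_IPA}
\left.\frac{\partial R(\Sigma)}{\partial\Sigma}\right|_{\Sigma=\Sigma_0}=\E\left[\left.\frac{\partial H(\Mb{Y}_\Sigma)}{\partial\Sigma}\right|_{\Sigma=\Sigma_0}\right].
\end{equation}
\end{Th}

The partial derivatives of $H$ need not be continuous, and $K_j$ may be replaced by any random variable that bounds it and has a finite $p$-th moment. The proof also gives the quantity to be simulated. If $i_j$ is the storm attaining $Y_{\Sigma_0}(\Mb{x}_j)$ and $\Mb{s}_j=\Mb{x}_j-\Mb{C}_{i_j}$, then
\begin{equation}\label{Eq_Estimator}
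\left.\frac{\partial H(\Mb{Y}_\Sigma)}{\partial\Sigma}\right|_{\Sigma=\Sigma_0}=\frac12\sum_{j=1}^MY_{\Sigma_0}(\Mb{x}_j)\,\partial_jH(\Mb{Y}_{\Sigma_0})\left(\Sigma_0^{-1}\Mb{s}_j\Mb{s}_j'\Sigma_0^{-1}-\Sigma_0^{-1}\right).
\end{equation}

\section{Application to risk assessment}\label{Sec_Risk}

The monotonicity behind Proposition~\ref{Prop_Finite} also makes \eqref{Eq_Cond} easy to verify.

\begin{Cor}\label{Cor_Growth}
Let $H$ be differentiable. Suppose that $|H(\Mb{y})|$ and each $|y_j\partial_jH(\Mb{y})|$ are bounded on $(0,\infty)^M$ by a finite sum of terms $Cy_k^s$, with $C>0$, $k\in\{1,\dots,M\}$ and real exponents $s<1$. Then \eqref{Eq_IPA} holds at every positive definite $\Sigma_0$.
\end{Cor}

This covers the correlation between wind losses at two sites studied in \citet[Section 3]{KR}. There $H$ is an affine function of
\[
\prod_{j=1}^2\Big(\eta_j+\frac{\tau_j}{\xi_j}\big(y_j^{\xi_j}-1\big)\Big)^{\beta_j},
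\]
where $\xi_j\ne0$, the $\beta_j$ are positive integers and $\beta_j\xi_j<1/2$. On expanding, $H$ and $y_j\partial_jH$ are linear combinations of terms $y_1^{s_1}y_2^{s_2}$ with $s_1,s_2<1/2$. Each such term is at most $(y_1^{2s_1}+y_2^{2s_2})/2$.

\section{Discussion}\label{Sec_Disc}

The two difficulties in Theorem~\ref{Th_Main} are the infinite number of storms and the need for a bound that is uniform in $\Sigma$. Both disappear once the storms are compared at $aI$, $2aI$ and $bI$, because the estimates are then pathwise and involve only fixed matrices.

This route also avoids two problems in the original argument. First, the proof of Theorem~4 in \citet{KR} treats $\min_iU_i^{-1}$ as a standard exponential variable. Since the centres range over all of $\R^d$, one has in fact $\sup_iU_i=\infty$ a.s. We use the finite variable $G(aI)$ instead. Second, their Theorem~3 gives differentiability on a random neighbourhood, whereas the Lipschitz bound is needed on a non-random one, in which the maximizing storm may change. The finiteness of $J$ lets us treat those changes directly.

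\appendix

\section{Proofs of the main results}\label{App_Proofs}

\subsection{Proof of Proposition~\ref{Prop_Finite}}

We apply (P) to $aI$, $2aI$ and $bI$. It shows that $L$ has all moments and that a.s.
\[
J=\{i:\ell_i(2aI)\ge G(bI)\}
\]
is finite. For $i\notin J$ and $A\in\mathcal{A}$, monotonicity gives
\[
\ell_i(A)\le\ell_i(2aI)<G(bI)=\ell_k(bI)\le\ell_k(A),
\]
where $k$ is the index attaining $G(bI)$. As $k\in J$, the indices outside $J$ can be dropped from $G(A)$. For $i\in J$,
\[
\tfrac a2\|\Mb{r}_i\|^2=\ell_i(aI)-\ell_i(2aI)\le G(aI)-G(bI)=aL. \tag*{$\square$}
\]

\subsection{Proof of Theorem~\ref{Th_Main}}

Put $A_0=\Sigma_0^{-1}$ and $F(A)=H(\Mb{Y}_{A^{-1}})$. Choose $a,b$ so that $A_0\in\mathcal{A}$, and a non-random open ball $\mathcal{B}\subset\mathcal{A}$ centred at $A_0$ whose elements have their inverses in $\mathcal{V}$. Let $J_j$ and $L_j$ be given by Proposition~\ref{Prop_Finite} at the site $\Mb{x}_j$. We work on the event of probability one on which, at all $M$ sites, that proposition holds and the maximizing index $i_j$ at $A_0$ is unique.

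\medskip\noindent\emph{Differentiability at $A_0$.}
Since $J_j$ is finite and the maximum at $A_0$ is strict, $i_j$ remains the maximizing index at $\Mb{x}_j$ for $A$ close to $A_0$. The derivative of $\nu$ at $A$ is $A^{-1}/2$. By \eqref{Eq_Log} and the chain rule, $F$ is therefore differentiable at $A_0$, with derivative
\[
D=\frac12\sum_{j=1}^MY_{\Sigma_0}(\Mb{x}_j)\,\partial_jH(\Mb{Y}_{\Sigma_0})\,(\Sigma_0-\Mb{s}_j\Mb{s}_j').
\]

\medskip\noindent\emph{An integrable Lipschitz bound.}
Let $A_0+\Delta\in\mathcal{B}$ and $A_t=A_0+t\Delta$ for $t\in[0,1]$. At each site, $G(A_t)$ is a maximum of finitely many affine functions of $t$. So $[0,1]$ splits into finitely many intervals on each of which every site $\Mb{x}_j$ has a fixed maximizing index $i\in J_j$. Inside such an interval, \eqref{Eq_Log} gives
\[
\left|\frac{\mathrm{d}}{\mathrm{d}t}\log Y_{A_t^{-1}}(\Mb{x}_j)\right|=\frac12\left|\tr(A_t^{-1}\Delta)-(\Mb{x}_j-\Mb{C}_i)'\Delta(\Mb{x}_j-\Mb{C}_i)\right|\le\Big(\frac d{4a}+L_j\Big)\|\Delta\|,
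\]
because $\|A_t^{-1}\|\le1/(2a)$. By the chain rule, the continuous function $t\mapsto F(A_t)$ is differentiable inside each interval, with derivative at most $B\|\Delta\|$ in absolute value, where
\[
B=\sum_{j=1}^MK_j\Big(\frac d{4a}+L_j\Big).
\]
Applying the mean value theorem on each interval and summing, we obtain
\begin{equation}\label{Eq_Lip}
|F(A_0+\Delta)-F(A_0)|\le B\|\Delta\|.
\end{equation}
Since $\E[K_j^p]<\infty$ and $L_j$ has all moments, H\"older's inequality gives $\E[B]<\infty$.

\medskip\noindent\emph{The interchange.}
By \eqref{Eq_Lip}, $F(A)$ is integrable for $A\in\mathcal{B}$. Also $|\tr(D\Delta)|\le B\|\Delta\|$ for all symmetric $\Delta$, so $D$ is integrable. The ratio
\[
\frac{|F(A_0+\Delta)-F(A_0)-\tr(D\Delta)|}{\|\Delta\|}
\]
is at most $2B$ and tends to $0$ a.s.\ as $\Delta\to0$. By dominated convergence, $A\mapsto\E[F(A)]$ is differentiable at $A_0$, with derivative $\E[D]$.

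Finally, the differential of $\Sigma\mapsto\Sigma^{-1}$ at $\Sigma_0$ is the non-random map $\Delta\mapsto-A_0\Delta A_0$. The derivatives of $H(\Mb{Y}_\Sigma)$ and $R(\Sigma)$ at $\Sigma_0$ are thus $-A_0DA_0$ and $-A_0\E[D]A_0$. This proves \eqref{Eq_IPA} and \eqref{Eq_Estimator}. \hfill$\square$

\subsection{Proof of Corollary~\ref{Cor_Growth}}

Choose $a,b$ with $\Sigma_0^{-1}\in\mathcal{A}$, and let $\mathcal{V}=\{\Sigma:\Sigma^{-1}\in\mathcal{A}\}$. Since $G$ is decreasing and $\nu$ is increasing, \eqref{Eq_Log} gives
\[
(a/b)^{d/2}\,Y_{I/b}(\Mb{x})\le Y_\Sigma(\Mb{x})\le(b/a)^{d/2}\,Y_{I/a}(\Mb{x}),\qquad\Sigma\in\mathcal{V}.
\]
By (P), $\E[Y_\Sigma(\Mb{x})^s]=\Gamma(1-s)<\infty$ for every fixed $\Sigma$ and real $s<1$. Hence $H(\Mb{Y}_{\Sigma_0})$ is integrable, and \eqref{Eq_Cond} holds for any $p>1$ such that $ps<1$ for each of the finitely many exponents $s$. \hfill$\square$

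\section{A remark on the likelihood ratio method}\label{App_LRM}

Theorem~1 of \citet{KR} concerns a parametric family of Brown--Resnick fields with semivariograms $\gamma_\theta$, whose Gaussian increments at the sites are non-degenerate. It asserts a formula for the derivative of $R(\theta)=\E[H(\Mb{Y}_\theta)]$ at $\theta_0$ under two conditions. The $\theta$-derivatives of $\gamma_\theta^{1/2}$ at pairs of sites are bounded near $\theta_0$, and $\E[|H(\Mb{Y}_{\theta_0})|\,w(\Mb{Y}_{\theta_0})]<\infty$. Here
\[
w(\Mb{y})=\Big(1+\frac1M\sum_iy_i^{-1}\Big)\Big(\sum_iy_i^{-\alpha}\Big)\exp\Big(-\delta\sum_iy_i^{-1}\Big)\|\Mb{y}\|^\alpha
\]
for some $\alpha>0$ and a certain constant $\delta\in[-1,0]$. We show that, for a general family, these conditions do not even make $R$ continuous. The example does not involve the power semivariograms used in their applications.

Take $d=2$, the three sites $(0,0)'$, $(1,0)'$, $(0,1)'$, and $\theta_0=0$. For $|\theta|\le1/2$, let
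\[
Q_\theta=\begin{pmatrix}1+2\theta^2&-2\theta\\-2\theta&1\end{pmatrix},\qquad\gamma_\theta(\Mb{x})=\tfrac12\,\Mb{x}'Q_\theta^{-1}\Mb{x}.
\]
The underlying Gaussian field is $\Mb{x}\mapsto\Mb{x}'\Mb{N}$, where $\Mb{N}$ is centred with covariance $Q_\theta^{-1}$. As $\det Q_\theta\ge1/2$, non-degeneracy and the first condition hold. The exponent measure is the image of $u^{-2}\mathrm{d}u\times\mathrm{law}(\Mb{N})$ under $(u,\Mb{N})\mapsto u\,(1,e^{N_1-m_1},e^{N_2-m_2})$, where $\Mb{m}=(m_1,m_2)'$ is half the diagonal of $Q_\theta^{-1}$. Its density is
\[
h_\theta(\Mb{y})=\frac{\varphi_2(\Mb{z}+\Mb{m};Q_\theta^{-1})}{y_1^2y_2y_3},\qquad\Mb{z}=\Big(\log\frac{y_2}{y_1},\log\frac{y_3}{y_1}\Big)'.
\]
Thus $\log(h_\theta/h_0)(\Mb{y})=2\theta z_1z_2-\theta^2z_1^2+O(1+\|\Mb{z}\|)$, uniformly in $\theta$.

The distribution function of $\Mb{Y}_\theta$ is $e^{-V_\theta}$, where $V_\theta$ is homogeneous of degree $-1$, smooth in $(\theta,\Mb{y})$, and satisfies $-\partial_1\partial_2\partial_3V_\theta=h_\theta$. Its density $f_\theta$ is therefore $e^{-V_\theta}$ times the sum of $h_\theta$, which has degree $-4$, and of terms of degrees $-5$ and $-6$. So, for each $\Mb{y}$, $t^4f_\theta(t\Mb{y})\to h_\theta(\Mb{y})$ as $t\to\infty$, uniformly in $\theta$.

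It follows that we can choose large numbers $t_n$, and small disjoint balls $E_n$ centred at $t_n(1,e^{n^4},e^{n^3})'$, on which
\[
\log(f_\theta/f_0)=2\theta n^7-\theta^2n^8+O(n^4)\qquad\text{and}\qquad w\le e^{O(n^4)},
\]
uniformly in $\theta$. Let $H=\sum_{n\ge1}e^{-n^5}\Mb{1}_{E_n}/\mathbb{P}(\Mb{Y}_0\in E_n)$. The second condition holds because $\sum_ne^{-n^5+O(n^4)}<\infty$. Moreover
\[
R(\theta)=\sum_{n\ge1}\exp\left(-n^5+2\theta n^7-\theta^2n^8+O(n^4)\right)
\]
is finite for every $\theta$. Yet $R(1/n)\ge\exp(n^6-n^5-O(n^4))\to\infty$, so $R$ is discontinuous at $0$.

\end{document}
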